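# An Energy Proof of the $\mathcal H_2$ Error Formula for Clustered Second-Order Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the Gramian formula of Cheng, Kawano and Scherpen for the $\mathcal H_2$ error between a second-order network and its reduction by an arbitrary clustering. The hypotheses are theirs: positive masses, symmetric positive definite damping, and the Laplacian of a connected undirected graph as stiffness matrix. The proof rests on the observation that every transient of the network is the velocity of another free motion, and is therefore square integrable by energy dissipation. No location of eigenvalues or stable-part decomposition is needed. A single integral identity then recovers the Gramians from arbitrary solutions of singular matrix equations, and corrects the equation printed for the coupling Gramian. A two-vertex network illustrates the results.

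## I. INTRODUCTION

Mass-damper-spring networks and linearized power grids are second-order systems whose stiffness matrix is a graph Laplacian. Merging the vertices into clusters gives a smaller system of the same kind, see [1], [2]. The accuracy of this reduction cannot be evaluated with ordinary Gramians, because a rigid displacement of the network does not decay.

Cheng, Kawano and Scherpen [1] overcome this obstacle by subtracting the limit of the impulse response in the definition of the Gramian. Their main theorem [1, Thm. 5] expresses the $\mathcal H_2$ error through three such Gramians, which are computed by [1, Thms. 2 and 3, Lem. 5]. The proof starts from the location of the spectrum, whose verification is left to the reader, and finds the limit through a Jordan decomposition. The computation of the Gramians then requires a classification of the solutions of a singular Lyapunov equation and a separate normalization.

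The simplest later treatment known to us is that of Cheng and Scherpen [3, Sec. II], see also [4]. For a semistable system with $\mathcal J=\lim_{t\to\infty}e^{\mathcal At}$, they split off a Hurwitz block, characterize the Gramian by a constrained Lyapunov equation, and deduce that it equals $X-\mathcal JX\mathcal J^T$ for any solution $X$ of the unconstrained one. Ziemann and Zhou [5] develop a related theory for exponentially semistable semigroups. These results cover more systems than ours, but they assume semistability. For a second-order network, this must be proved separately or taken from a stability criterion such as those in [6]. The constrained Lyapunov equation for swing dynamics in [7, Lem. 1] likewise relies on the stability of the nonzero eigenvalues.

This paper proves the main theorem of [1] and the accompanying Gramian formulas directly from the equations of motion. The contributions are the following.

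First, the spectral analysis is replaced by one use of the energy balance. It shows at once that $e^{\mathcal At}$ converges, what the limit is, and that all three Gramians exist. Applying an energy estimate to a time antiderivative is a known device for wave equations. It goes back to Morawetz [8] and was modified by Ikehata and Matsuyama [9], see [10] for a damped case. Here it is applied to networks with a rigid mode.

Second, the matrix equations and the recovery of the Gramians follow from two substitutions in one identity. The homogeneous case of this identity appears in [1], [3] and [5], where it compares two solutions. Applying it to a single solution makes the classification and normalization steps unnecessary. It also shows how the equation in [1, Lem. 5] must be corrected.

The last step, in which the limits of the two impulse responses cancel, is the same as in [1]. The simplification lies in what that step depends on. None of the cited results is used in our proofs.

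Section II states the problem. Section III introduces the reduced model and gives the energy argument. Section IV treats the Gramians and the error formula, Section V presents an example, and Section VI concludes.

*Notation:* $\mathbf 1_n$, or simply $\mathbf 1$, is the all-ones vector, $\mathbf e_i$ is the $i$-th unit vector, and $\mathbf e_{ij}=\mathbf e_i-\mathbf e_j$. The symbols $\succ$ and $\succcurlyeq$ refer to symmetric matrices, and $\|\cdot\|$ is the Frobenius norm. We write $g\in\mathcal L_2$ if $\int_0^\infty\|g(t)\|^2dt<\infty$. If $g$ is the impulse response of a system, this integral is the square of its $\mathcal H_2$-norm.

## II. PROBLEM FORMULATION

The network system under study is

$$\boldsymbol\Sigma:\quad M\ddot x+D\dot x+Lx=Fu, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and an arbitrary $F\in\mathbb R^{n\times m}$. The structural conditions of [1] are in force throughout.

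**Assumption 1.** *$M\succ0$ is diagonal, $D\succ0$, and $L$ is the Laplacian of a connected undirected graph with positive weights.*

Since $x^TLx$ is a positively weighted sum of $(x_i-x_j)^2$ over the edges, we have $L\succcurlyeq0$ and $\ker L=\mathrm{span}(\mathbf 1)$.

A solution of (1) with $u=0$ is called a *free motion*. Along a free motion, the energy $H=\frac12\dot x^TM\dot x+\frac12x^TLx\ge0$ satisfies $\dot H=\dot x^T(M\ddot x+Lx)=-\dot x^TD\dot x$. Hence

$$\int_0^\infty\dot x^TD\dot x\,dt\le H(0). \tag{2}$$

With the state $[x^T,\dot x^T]^T$, the first-order realization of (1) has the matrices

$$\mathcal A=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}0\\M^{-1}F\end{bmatrix}. \tag{3}$$

We also set

$$\mu=\begin{bmatrix}\mathbf 1\\0\end{bmatrix},\quad \nu=\begin{bmatrix}D\mathbf 1\\M\mathbf 1\end{bmatrix},\quad \sigma_D=\nu^T\mu=\mathbf 1^TD\mathbf 1,\quad \mathcal J=\frac{\mu\nu^T}{\sigma_D},\quad \Phi(t)=e^{\mathcal At}-\mathcal J. \tag{4}$$

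Here $\mathcal J$ is defined by this formula, and no convergence is presupposed. Directly from (3) and (4),

$$\mathcal A\mu=0,\qquad \nu^T(I-\mathcal J)=0,\qquad \mathcal J\mathcal B=\sigma_D^{-1}\mu\mathbf 1^TF. \tag{5}$$

**Problem 1.** *For every clustering of the vertices, show that the $\mathcal H_2$ error between $\boldsymbol\Sigma$ and the clustered model is finite, and express it through solutions of linear matrix equations.*

## III. CLUSTERING-BASED MODEL REDUCTION

We first recall the reduced model of [1] and then determine the long-time behavior of both models.

**Definition 1.** *A **clustering** is a partition of $\{1,\dots,n\}$ into nonempty sets $\mathcal C_1,\dots,\mathcal C_r$. Its **characteristic matrix** $P\in\mathbb R^{n\times r}$ has $P_{ik}=1$ if $i\in\mathcal C_k$ and $P_{ik}=0$ otherwise.*

Thus $P$ is injective and $P\mathbf 1_r=\mathbf 1_n$. The reduced model is

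$$\hat{\boldsymbol\Sigma}:\quad \hat M\ddot z+\hat D\dot z+\hat Lz=P^TFu,\qquad \hat x=Pz, \tag{6}$$

where $\hat M=P^TMP$, $\hat D=P^TDP$ and $\hat L=P^TLP$.

**Proposition 1.** *The reduced model satisfies Assumption 1.*

*Proof.* Injectivity of $P$ gives $\hat M,\hat D\succ0$, and $\hat M$ is diagonal because the clusters are disjoint. The symmetric matrix $\hat L$ has zero row sums, and its off-diagonal entries are sums of off-diagonal entries of $L$. It is therefore a Laplacian. Its graph is connected, since $z^T\hat Lz=0$ forces $Pz\in\mathrm{span}(\mathbf 1_n)$ and hence $z\in\mathrm{span}(\mathbf 1_r)$. □

Hats will denote the objects (3), (4) of the reduced model. Put $\bar P=\mathrm{diag}(P,P)$. From $P\mathbf 1_r=\mathbf 1_n$ we get $\hat\sigma_D=\sigma_D$, $\bar P\hat\mu=\mu$ and $\mathbf 1_r^TP^TF=\mathbf 1_n^TF$. The last formula in (5) thus gives

$$\mathcal J\mathcal B=\bar P\hat{\mathcal J}\hat{\mathcal B}. \tag{7}$$

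The next theorem contains all the stability analysis that we need. By Proposition 1, it applies to $\hat{\boldsymbol\Sigma}$ as well.

**Theorem 1.** *Under Assumption 1, $\Phi(t)=e^{\mathcal At}(I-\mathcal J)$ belongs to $\mathcal L_2$, and $e^{\mathcal At}\to\mathcal J$ as $t\to\infty$.*

*Proof.* Let $x$ be any free motion. By (2) and $D\succ0$, we have $\dot x\in\mathcal L_2$. Since $\dot x$ is again a free motion, also $\ddot x\in\mathcal L_2$. Each column of $\dot\Phi=\frac{d}{dt}e^{\mathcal At}$ has the form $[\dot x^T,\ddot x^T]^T$, so $\dot\Phi\in\mathcal L_2$.

Every row vector of length $2n$ can be written as $[a^T,\ b^TM]$, and

$$[a^T,\ b^TM]\,\mathcal A=[-b^TL,\ \ a^T-b^TD]$$

vanishes exactly when $b\in\mathrm{span}(\mathbf 1)$ and $a=Db$. Hence the range of $\mathcal A$ is $\nu^\perp$, and by (5) we can write $I-\mathcal J=\mathcal AZ$ for some matrix $Z$. Moreover, $\mathcal A\mu=0$ gives $e^{\mathcal At}\mathcal J=\mathcal J$. Therefore

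$$\Phi(t)=e^{\mathcal At}(I-\mathcal J)=e^{\mathcal At}\mathcal AZ=\dot\Phi(t)Z, \tag{8}$$

and so $\Phi\in\mathcal L_2$.

Finally, $\frac{d}{dt}\|\Phi\|^2=2\,\mathbf{tr}(\Phi^T\dot\Phi)$ is integrable by the Cauchy–Schwarz inequality. Thus $\|\Phi(t)\|^2$ has a limit, which must be zero because $\Phi\in\mathcal L_2$. □

**Remark 1.** *Equation (8) says that the transient of the free motion starting at $\mathcal X_0$ is the time derivative of the free motion starting at $Z\mathcal X_0$. This is the antiderivative device of [8], [9]. The last paragraph of the proof is a standard variant of Barbalat's lemma.*

**Remark 2.** *Since $\hat\nu^T=\nu^T\bar P$, we have $\bar P\hat{\mathcal J}=\mathcal J\bar P$. Free motions with $x(0)=Pz(0)$ and $\dot x(0)=P\dot z(0)$ therefore reach the same consensus value, which is the synchronization result [1, Thm. 1].*

## IV. NETWORK GRAMIANS AND APPROXIMATION ERROR

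Section IV-A shows how the Gramians are computed, and Section IV-B derives the error formula. The latter uses only Theorem 1, equation (7) and the definition below.

### A. Network Controllability Gramians

**Definition 2** ([1]). *The **network controllability Gramians** $\mathcal P_n$, $\mathcal P_r$ and the **coupling Gramian** $\mathcal P_{\mathsf x}$ are the blocks of*

$$\begin{bmatrix}\mathcal P_n&\mathcal P_{\mathsf x}\\\mathcal P_{\mathsf x}^T&\mathcal P_r\end{bmatrix}=\int_0^\infty\begin{bmatrix}\Phi(t)\mathcal B\\\hat\Phi(t)\hat{\mathcal B}\end{bmatrix}\begin{bmatrix}\Phi(t)\mathcal B\\\hat\Phi(t)\hat{\mathcal B}\end{bmatrix}^Tdt. \tag{9}$$

By Theorem 1, the integral converges absolutely, and $\mathcal J$, $\hat{\mathcal J}$ are the limits that [1] uses in this definition.

**Theorem 2.** *Under Assumption 1 and for any clustering, let $Q=(I-\mathcal J)\mathcal B\hat{\mathcal B}^T(I-\hat{\mathcal J})^T$. Then $\mathcal P_{\mathsf x}$ solves*

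$$\mathcal AX+X\hat{\mathcal A}^T+Q=0, \tag{10}$$

*and every solution $X$ of (10) satisfies*

$$\mathcal P_{\mathsf x}=X-\mathcal JX\hat{\mathcal J}^T=X-\frac{\nu^TX\hat\nu}{\sigma_D^2}\,\mu\hat\mu^T. \tag{11}$$

*The same holds for $\mathcal P_n$ with all hats removed, and for $\mathcal P_r$ with hats on all system data.*

*Proof.* For any $Y\in\mathbb R^{2n\times2r}$, integrating the derivative of $e^{\mathcal At}Ye^{\hat{\mathcal A}^Tt}$ and using Theorem 1 gives

$$\int_0^\infty e^{\mathcal At}\big(\mathcal AY+Y\hat{\mathcal A}^T\big)e^{\hat{\mathcal A}^Tt}dt=\mathcal JY\hat{\mathcal J}^T-Y. \tag{12}$$

By (8), $\mathcal P_{\mathsf x}=\int_0^\infty e^{\mathcal At}Qe^{\hat{\mathcal A}^Tt}dt$, and by (5), $\mathcal JQ=0$. A matrix commutes with its exponential, so $Y=Q$ turns (12) into $\mathcal A\mathcal P_{\mathsf x}+\mathcal P_{\mathsf x}\hat{\mathcal A}^T=-Q$. The choice $Y=X$ turns (12) into (11). The claims for $\mathcal P_n$ and $\mathcal P_r$ are the case $P=I$, applied to $\boldsymbol\Sigma$ and to $\hat{\boldsymbol\Sigma}$. □

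For $\mathcal P_n$, these are Theorems 2 and 3 of [1], and $X$ need not be symmetric. Formula (11) also shows that a solution $X$ equals the Gramian if and only if $\nu^TX\hat\nu=0$.

**Remark 3.** *In the arXiv version of [1, Lem. 5], the equation for the coupling Gramian is printed as $\mathcal AX+X\hat{\mathcal A}+\mathcal B\hat{\mathcal B}^T=0$. It must be replaced by (10), as Section V shows. Restoring the transpose alone is not enough, since multiplication by $\nu^T$ on the left and $\hat\nu$ on the right would then force $\|F^T\mathbf 1\|^2=0$. The error formula of [1] is unaffected, because its Gramians are defined by integrals.*

### B. Error Analysis

We can now prove the main theorem, for any linear output of the positions and velocities.

**Theorem 3.** *Let Assumption 1 hold, let $P$ be the characteristic matrix of any clustering, and let $C\in\mathbb R^{p\times2n}$. Denote by $\boldsymbol\Sigma_e$ the system from $u$ to $C\,[(x-Pz)^T,(\dot x-P\dot z)^T]^T$, and put $\mathcal C_e=[C,\ -C\bar P]$. Then the $\mathcal H_2$-norm of $\boldsymbol\Sigma_e$ is finite and*

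$$\|\boldsymbol\Sigma_e\|_{\mathcal H_2}=\sqrt{\mathbf{tr}\left(\mathcal C_e\begin{bmatrix}\mathcal P_n&\mathcal P_{\mathsf x}\\\mathcal P_{\mathsf x}^T&\mathcal P_r\end{bmatrix}\mathcal C_e^T\right)}. \tag{13}$$

*Proof.* By (7), the impulse response of $\boldsymbol\Sigma_e$ is

$$g(t)=C\big(e^{\mathcal At}\mathcal B-\bar Pe^{\hat{\mathcal A}t}\hat{\mathcal B}\big)=\mathcal C_e\begin{bmatrix}\Phi(t)\mathcal B\\\hat\Phi(t)\hat{\mathcal B}\end{bmatrix}.$$

It lies in $\mathcal L_2$ by Theorem 1. Integrating $\mathbf{tr}(gg^T)$ and using (9) gives (13). □

For $C=[I_n,0]$ we have $\boldsymbol\Sigma_e=\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}$ and $\mathcal C_e=[I_n,0,-P,0]$, so (13) is exactly [1, Thm. 5]. The choice $C=[0,I_n]$ gives its velocity-based version.

**Remark 4.** *The norm formula [1, Thm. 4] follows in the same way. For the output $H_sx+H_v\dot x$ and $C=[H_s,H_v]$, the impulse response of $\boldsymbol\Sigma$ is $C\Phi(t)\mathcal B+\sigma_D^{-1}(H_s\mathbf 1)(\mathbf 1^TF)$. It lies in $\mathcal L_2$ if and only if $H_s\mathbf 1=0$ or $\mathbf 1^TF=0$, and its squared norm is then $\mathbf{tr}(C\mathcal P_nC^T)$. Taking $C=[\mathbf e_{ij}^T,0]$ gives the vertex dissimilarities used for cluster selection in [1].*

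## V. TWO-VERTEX NETWORK EXAMPLE

Consider

$$M=D=I_2,\qquad L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad F=\mathbf e_1,\qquad P=\mathbf 1_2.$$

The reduced model is $2\ddot z+2\dot z=u$. The impulse responses are $z=\frac12(1-e^{-t})$ and $x=z\mathbf 1+\frac12w\,\mathbf e_{12}$, where

$$\ddot w+\dot w+2w=0,\qquad w(0)=0,\quad \dot w(0)=1.$$

As in Remark 1, $w=\dot q$ for the solution $q$ of the same equation with $q(0)=-\frac12$ and $\dot q(0)=0$. Its energy $\frac12\dot q^2+q^2$ decreases from $\frac14$ to zero at the rate $w^2$. Hence $\int_0^\infty w^2dt=\frac14$, and the squared error is $\frac12\int_0^\infty w^2dt=\frac18$.

To compare this with (13), note that

$$Q=\tfrac14\,[1,1,-2,0]^T[1,-1],\qquad \mathcal P_{\mathsf x}=\tfrac1{16}\,[1,3,-3,-1]^T[1,-1].$$

Indeed, the second matrix solves (10) and is annihilated by $\nu^T=[1,1,1,1]$, so it is the coupling Gramian by Theorem 2. From the impulse responses, the position block of $\mathcal P_n$ has trace $\frac38$, and the position entry of $\mathcal P_r$ is $\frac18$. Formula (13) gives

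$$\|\boldsymbol\Sigma-\hat{\boldsymbol\Sigma}\|_{\mathcal H_2}^2=\frac38-2\cdot\frac{1+3}{16}+2\cdot\frac18=\frac18,$$

in agreement with the direct computation.

The example also confirms Remark 3. For every scalar $\beta$ and $X=\mathcal P_{\mathsf x}+\beta\mu\hat\mu^T$, the $(1,1)$ entry of $\mathcal AX+X\hat{\mathcal A}+\mathcal B\hat{\mathcal B}^T$ equals $-\frac3{16}$. Thus no solution of the printed equation differs from $\mathcal P_{\mathsf x}$ by a multiple of $\mu\hat\mu^T$.

## VI. CONCLUSION

The $\mathcal H_2$ error formula for clustered second-order networks has been proved under its original assumptions, without spectral decomposition. Energy dissipation makes velocities square integrable, and the relation $\Phi=\dot\Phi Z$ transfers this property to transients. The error formula then follows by cancelling the common limit of the two impulse responses, and all three Gramians are computed from the single identity (12).
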